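\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\medskip\noindent{\em #1.}\ }

\begin{document}

\title{Jacobi matrices with a second tridiagonal ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All real Jacobi matrices that commute with a symmetric matrix which is irreducible and tridiagonal in a different ordering of the coordinates are determined, together with the orderings. The square of a symmetric anti-bidiagonal matrix with positive parameters is one example. Others form six-parameter families that include finite Fibonacci chains. Apart from sixteen Chebyshev-type matrices of each order and their affine images, no Jacobi matrix has more than $118$ second orderings, counted up to reversal. In order at least $10$, the anti-bidiagonal ordering and its mirror image are the only second orderings that allow every simple spectrum.
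\end{abstract}

\section{Introduction}

This paper classifies the Jacobi matrices
\begin{equation}
A=\begin{bmatrix} b_0&a_1&&\\ a_1&b_1&\ddots&\\ &\ddots&\ddots&a_d\\ &&a_d&b_d\end{bmatrix},
\qquad a_i>0,\quad b_i\in\mathbb R, \label{form}
\end{equation}
that share their eigenvectors with a symmetric matrix which is irreducible and tridiagonal in another ordering of $0,1,\ldots,d$.

The question comes from Holtz's work~\cite{H} on symmetric anti-bidiagonal matrices. Such a matrix $C$ is tridiagonal in the order $0,d,1,d-1,\ldots$, while $C^2$ is tridiagonal in the natural order. Holtz shows that any $d+1$ distinct positive numbers form the spectrum of a Jacobi matrix $C^2$ of this kind. We ask which other orderings can take the place of this one, and for which matrices.

The closest earlier results concern association schemes. There the two orderings both begin at $0$, and the linearization coefficients of the associated orthogonal polynomials are nonnegative. Bannai and Bannai~\cite{BB} proved that a scheme other than a polygon has at most two $P$-polynomial orderings, the second having one of four forms. Suzuki~\cite{Su} proved the $Q$-polynomial analogue, with one further possible ordering, $0,5,3,2,4,1$, which Ma and Wang~\cite{MW} later excluded. See~\cite{X} for table algebras.

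Neither of those two hypotheses is made here, and the answer is different. The four classical orderings reappear, and Suzuki's exceptional ordering does occur. Moreover, the orderings of a polygon are not rigid. They belong to a larger class of orderings, each carried by a six-parameter family of Jacobi matrices, and Fibonacci chains are among these matrices. The proof treats the commutation relation as a discrete wave equation, a device familiar from the linearization problem~\cite{Sz}. The periodicity that emerges is akin to the characterization of periodic Jacobi operators on the whole line by the identity $\Delta(A)=S^k+S^{-k}$, with $\Delta$ a polynomial and $S$ the shift~\cite{DKS}.

Throughout, all matrices are real, and their order is $n=d+1\ge3$.

\section{Definitions and notation}

Rows and columns are indexed by $0,\ldots,d$. Entries outside this range are zero, and $a_0=a_{d+1}=0$. The {\em graph\/} of a symmetric matrix $B$ has the edges $\{i,j\}$, $i\ne j$, with $B_{ij}\neq0$. It imposes nothing on the diagonal. A {\em path\/} $P$ on $0,\ldots,d$ passes through all these vertices, so it is an ordering up to reversal. It is {\em nonstandard\/} if it differs from $(0,1,\ldots,d)$. The matrix $A$ {\em admits\/} $P$ if it commutes with a symmetric matrix whose graph is $P$. The {\em reflection\/} $i\mapsto d-i$ acts on paths and on matrices, and it preserves this relation.

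For integers $2\le k\le d$ and $\max(1,k-2)\le c,c'\le k$, let $\Gamma(k,c,c')$ be the graph in which distinct vertices $i,j$ are adjacent when
$$ |i-j|=k\quad\text{or}\quad i+j=c\quad\text{or}\quad i+j=2d-c'. $$
Reflection exchanges $c$ and $c'$. Put
$$ \alpha=k-c,\qquad \alpha'=k-c',\qquad w=2d-c-c',\qquad N=2k+w=2d+\alpha+\alpha'. $$
Given these data, write the entries $b_0,a_1,b_1,\ldots,a_d,b_d$ as one sequence $z_\alpha,z_{\alpha+1},\ldots,z_{N-\alpha'}$. Thus
$$ z_{2i+\alpha}=b_i,\qquad z_{2i-1+\alpha}=a_i, $$
and reflection replaces $z_m$ by $z_{N-m}$.

Let $d\ge3$, and let $(k,c,c')$ be one of
$$ (d-1,d-1,d-1),\qquad (d,d,d-2),\qquad (d,d-1,d-1)\ \text{ with $d$ odd}. $$
The corresponding {\em ladder\/} is $\Gamma(k,c,c')$, with the edge $\{c/2,c/2+1\}$ added if $k$ is even. For a ladder put
$$ D=c+1,\qquad t=D-d\in\{0,1\},\qquad h=\lfloor D/2\rfloor,\qquad x_i=a_i,\qquad y_i=a_{D+1-i}\quad(1\le i\le h). $$
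An edge with $i+j=D$ is a {\em rung\/}. If $D$ is even there is none. If $D$ is odd there is exactly one: $\{h,h+1\}$ when $k$ is even, and $\{0,d\}$ for the third triple.

\section{Results}

The classification is as follows.

\begin{thm}\label{main}
A Jacobi matrix $A$ admits a nonstandard path $P$ if and only if, after reflecting both if necessary, one of the following holds.
\begin{itemize}
\item[\rm(Q)] $P=\Gamma(2,2,1)=(0,2,4,\ldots,3,1)$, $b_i=b_{i+2}$ for $0\le i\le d-3$, and $b_{d-2}\ne b_d$.

\item[\rm(H)] $P=\Gamma(d,d,d-1)=(0,d,1,d-1,\ldots)$ and $A=\mu I+\nu E\pm C^2$. Here $\mu,\nu\in\mathbb R$, $E$ is the diagonal matrix unit in position $\lceil d/2\rceil$, and $C$ is symmetric with $C_{ij}\ne0$ exactly when $i+j\in\{d,d+1\}$.

\item[\rm(L)] $P$ is a ladder, $b_i=b_j$ for each edge $\{i,j\}$ of $P$ that has $|i-j|\ge2$ and meets no rung, and there are nonzero reals $r_t,\ldots,r_h$ such that
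\begin{align}
r_iy_i^2&=r_{i-1}x_i^2 &&(t<i\le h),\label{L1}\\
x_i^2+r_ix_{i+1}^2&=y_{i+1}^2+r_iy_i^2 &&(1\le i<h),\label{L2}\\
y_1^2&=r_0x_1^2 &&\text{if $t=0$ and $\{0,d\}$ is not a rung},\label{L3}\\
y_1^2&=r_0x_1^2+(b_0-b_d)(b_0-b_{d-1}) &&\text{if $\{0,d\}$ is a rung},\label{L4}\\
b_0-b_{d-1}&=r_0(b_d-b_1)\ne0 &&\text{if $\{0,d\}$ is a rung},\label{L5}\\
b_{h+1}-b_{h-1}&=r_h(b_h-b_{h+2})\ne0 &&\text{if $\{h,h+1\}$ is a rung}.\label{L6}
\end{align}

\item[\rm(S)] $P=\Gamma(k,c,c')$ with $k\ge3$, $w\ge3$ and $\gcd(k,w)=1$. For indices $m,l\notin\{1,N-1\}$ of the sequence $z$ with $l-m>2$,
\begin{equation}
z_m=z_l\quad\text{whenever}\quad l-m=2k\ \text{ or }\ l+m=2k\ \text{ or }\ l+m=2N-2k. \label{S1}
\end{equation}
In addition,
\begin{equation}
z_1^2=z_{2k-1}^2+z_{2k+1}^2\ \text{ if }\alpha=0,\qquad
(z_1-z_{2k-1})(z_1-z_{2k+1})=z_{2k}^2\ \text{ if }\alpha=1, \label{S2}
\end{equation}
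and the same holds with $\alpha'$ and $z_{N-m}$ in place of $\alpha$ and $z_m$.

\item[\rm(X)] $d=5$, $P=(5,0,2,3,1,4)$, $a_1=a_5$, $b_0=b_2=b_5$, $b_1\ne b_4$, and $(b_1-b_3)(b_1-b_4)=a_4^2-a_2^2$.
\end{itemize}
Every graph in this list is a path and is admitted by some Jacobi matrix. For each path in {\rm(S)}, the matrices depend on six free parameters and on at most four choices of the corner entries.
\end{thm}

The paths in (Q), (H) and (L) that begin at $0$ are the four orderings of~\cite{BB}. The reflection of the path in (X) is Suzuki's exceptional ordering.

\medskip
\proof For a symmetric $B$, the relation $AB=BA$ consists of the equations
$$ a_iB_{i-1,j}+a_{i+1}B_{i+1,j}+(b_i-b_j)B_{ij}=a_jB_{i,j-1}+a_{j+1}B_{i,j+1},\qquad i<j, $$
which we denote by $[i,j]$. Equation $[i,i+1]$ only prescribes $B_{i+1,i+1}-B_{ii}$ in terms of the off-diagonal entries. The other equations do not contain the diagonal of $B$. Hence {\em $A$ admits $P$ if and only if the edges of $P$ can be given nonzero weights $B_{ij}$ that satisfy $[i,j]$ for all $j-i\ge2$.} We first find the possible paths, and then solve these equations for each of them.

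\step{Three lines of nonzero entries}
Let $e_0,\ldots,e_d$ be the unit vectors, and let $p_m$ be the polynomial of degree $m$ with $p_m(A)e_0=e_m$. The number
$$ p_m(A)_{ij}=\langle p_m(A)p_i(A)p_j(A)e_0,e_0\rangle $$
is symmetric in $m,i,j$. It is zero for $|i-j|>m$ and nonzero for $|i-j|=m$. By symmetry it is zero for $m>i+j$ and nonzero for $m=i+j$.

Let $B$ commute with $A$ and have the nonstandard graph $P$. Since $e_0$ is cyclic for $A$, we have $B=\sum_mB_{0m}p_m(A)$. If $c\le k$ are the least and the greatest neighbor of $0$ in $P$, then
\begin{equation}
B=B_{00}I+B_{0c}\,p_c(A)+B_{0k}\,p_k(A), \label{two}
\end{equation}
with the last term omitted if $c=k$. So every edge satisfies $|i-j|\le k$ and $i+j\ge c$, and every pair of distinct vertices giving equality in either inequality is an edge. In particular $k\ge2$. By reflection, the neighbors of $d$ are $d-k$ and $d-c'$ for some $1\le c'\le k$. Every edge satisfies $i+j\le2d-c'$, and again equality forces an edge.

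\step{The exceptional path}
Suppose that $k-c\ge3$. In row $1$, exactly one of $p_c(A)$, $p_k(A)$ is nonzero in each of the columns $c-1$, $c+1$, $k-1$ and, if $k<d$, $k+1$. Since vertex $1$ has at most two neighbors, (\ref{two}) forces $c=2$ and $k=d\ge5$. If $d\ge7$, the same argument gives vertex $2$ the three neighbors $0$, $4$, $d-2$. Hence $d\in\{5,6\}$, and $P$ contains
$$ \{0,2\},\quad\{0,d\},\quad\{1,3\},\quad\{1,d-1\}. $$
The reflected argument shows that $c'=2$ or $c'\ge d-2$. If $c'=2$, the reflections of these four edges are also present. This gives six edges when $d=5$, and the triangle $1,3,5$ when $d=6$. If $c'=d-2$, there is the triangle $0,2,d$. If $c'=d-1$, vertex $1$ has three neighbors. So $c'=d$, and $\{2,d-2\}$ is an edge.

For $d=5$ we have obtained the path in (X). For $d=6$, every edge has $i+j\le6$ and so contains $0$, $1$ or $2$. These vertices already have two neighbors each, so $P$ would have only five edges, which is impossible.

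\step{The remaining paths}
We may now assume $k-c\le2$ and $k-c'\le2$, so that $P$ contains $\Gamma=\Gamma(k,c,c')$. If $w=0$, then $0$ and $d$ are adjacent only to each other. Hence $w\ge1$ and $N>2k$.

Join each residue $m$ modulo $2N$ to $m\pm2k$. Identify $m$ with $-m$, and discard loops and repeated edges. The result is the graph $G$ on $\{0,\ldots,N\}$ in which distinct $m,l$ are adjacent when $|l-m|=2k$, $l+m=2k$ or $l+m=2N-2k$. The map $i\mapsto2i+\alpha$ identifies $\Gamma$ with the part of $G$ of the parity of $\alpha$, with $0$ deleted if $\alpha=2$ and $N$ deleted if $\alpha'=2$.

Let $g=\gcd(k,N)=\gcd(k,w)$. Before the identification, the components are the classes modulo $2g$, and they are cycles of length $N/g\ge3$. If $g\mid m$, negation reflects the cycle through $m$ and folds it into a path. The vertices $0$ and $N$ can lie on this path only as ends. If $g\nmid m$, the cycle through $m$ survives as a cycle of $G$ that avoids $0$ and $N$. Since $\Gamma$ has no cycle, $g$ divides every $m\equiv\alpha\pmod2$. Two possibilities remain.

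If $g=1$, then $\Gamma$ is a path, so $P=\Gamma$. Up to reflection, $k=2$ gives the path in (Q), $w=1$ gives the path in (H), and $w=2$ gives the ladders with odd $k$. All other values give the paths in (S).

If $g=2$ and $\alpha$ is even, then $k,c,c'$ are even. Now $\Gamma$ consists of one path on the even vertices and one on the odd vertices. So $P$ has exactly one more edge $\{i,j\}$, with $j-i>0$ odd. The neighbors of $0$ and $d$ have already been listed, so $0<i<j<d$. In $[i-1,j]$, the only nonzero entry of $B$ whose indices have odd difference is $B_{ij}$. Therefore $\{i-1,j\}$ is an edge. Likewise $\{i,j+1\}$ is an edge, and so is $\{i+1,j\}$ unless $j=i+1$. Vertex $j$ cannot have three neighbors, so $j=i+1$, and $\Gamma$ contains $\{i-1,i+1\}$ and $\{i,i+2\}$.

If $k\ge4$, this means $c=2i$ and $2d-c'=2i+2$. If $k=2$, the bound on the degrees of $i$ and $i+1$ gives $i=1$ and $d=3$. In both cases $w=2$ and $i=c/2$, so $P$ or its reflection is a ladder with even $k$. Conversely, such a ladder is a path. Indeed, its added edge joins the vertices $k$ and $N-k$ of $G$, and each of these is an end of its component, being adjacent to its own negative before the identification.

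\step{The entries in cases {\rm(Q)} and {\rm(H)}}
In case (Q), $B$ is an affine function of $A^2-sA$ for some $s$. The $(i-1,i)$ entry of $A^2-sA$ is $a_i(b_{i-1}+b_i-s)$. It has to vanish for $i<d$ and not for $i=d$, which is the stated condition.

In case (H), order the vertices along $P$. Then $B$ is irreducible and tridiagonal. The edges of $A$ join vertices at distance two, except for one, which is the last edge of $P$. So $A$ is a quadratic polynomial in $B$, and after an affine change of $B$ we have $A=\mu_0I\pm B^2$. On an edge $\{i,j\}$ of $P$, the entry of $B^2$ is $B_{ij}(B_{ii}+B_{jj})$. Hence the diagonal of $B$ alternates $\tau,-\tau,\tau,\ldots$ along $P$, except at the last vertex $v=\lceil d/2\rceil$, where the alternation fails. Thus $B=C+\tau\Sigma$, where $C$ is as in (H) and $\Sigma$ is diagonal with entries $\pm1$ alternating along $P$. Now
$$ (C+\tau\Sigma)^2=C^2+\tau^2I+2\tau\Sigma_{vv}C_{vv}E. $$
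This gives the stated form of $A$. It also gives the converse, since $C_{vv}\ne0$ and $\tau$ is arbitrary.

\step{The entries in case {\rm(X)}}
Equations $[0,2]$ and $[0,5]$ say that $b_0=b_2=b_5$. Equations $[0,4]$ and $[1,5]$ say that $a_1=a_5$ and $B_{05}=B_{14}$. Normalize $B_{14}=a_4$. Then $[2,4]$, $[1,4]$, $[0,3]$ give
$$ B_{23}=a_2,\qquad B_{13}=b_1-b_4,\qquad B_{02}=a_1B_{13}/a_3, $$
and $[1,3]$ becomes $(b_1-b_3)(b_1-b_4)=a_4^2-a_2^2$. The remaining equations, $[2,5]$ and $[3,5]$, are void.

\step{The entries in case {\rm(L)}}
Put $\gamma_i=B_{i-1,D-i}$ and $\delta_i=B_{i,D+1-i}$ for $1\le i\le h$, and put $\rho_i=B_{i,D-i}$ for $0\le i<D/2$. These include all the edge weights. The $\gamma_i$ and $\delta_i$ must be nonzero, except that $\delta_1=y_1=0$ when $t=1$. The number $\rho_i$ must be nonzero exactly on a rung. The equations with index sums $D-2$, $D+2$ and $D$ are, for $1\le i<h$,
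\begin{equation}
x_i\gamma_{i+1}=y_{i+1}\gamma_i,\qquad x_{i+1}\delta_i=y_i\delta_{i+1},\qquad
x_i\gamma_i+x_{i+1}\delta_{i+1}=y_{i+1}\gamma_{i+1}+y_i\delta_i, \label{lad1}
\end{equation}
together with $x_1\delta_1+(b_0-b_d)\rho_0=y_1\gamma_1$ if $t=0$. The only other equations that are not void have index sums $D\mp1$. They are, for $1\le i<D/2$,
\begin{equation}
(b_{i-1}-b_{D-i})\gamma_i=y_i\rho_{i-1}-x_i\rho_i,\qquad
(b_i-b_{D+1-i})\delta_i=y_i\rho_i-x_i\rho_{i-1}, \label{lad2}
\end{equation}
the second being present only for $i>t$.

The first equation in (\ref{lad1}) determines the $\gamma_i$ from $\gamma_1$. Replace the unknowns $\delta_i$ by
$$ r_i=\frac{\delta_{i+1}y_{i+1}}{\gamma_{i+1}x_{i+1}}\qquad(t\le i<h), $$
and define $r_h$ by (\ref{L1}). The second equation in (\ref{lad1}) is then equivalent to (\ref{L1}) for $i<h$, and $r_i=\delta_ix_i/(\gamma_iy_i)$ for $t<i\le h$. The third equation, multiplied by $x_i/\gamma_i$, is (\ref{L2}).

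Away from a rung, (\ref{lad2}) says that $b$ takes equal values at the ends of an edge. At the rung $\{h,h+1\}$, it has a solution $\rho_h\ne0$ exactly when (\ref{L6}) holds. At the rung $\{0,d\}$, it has a solution $\rho_0\ne0$ exactly when (\ref{L5}) holds, and then $\rho_0y_1/\gamma_1=b_0-b_{d-1}$. Finally, the extra equation for $t=0$, multiplied by $y_1/\gamma_1$, is (\ref{L3}) or (\ref{L4}).

\step{The entries in case {\rm(S)}}
Put $\beta_i=B_{i,i+k}$ and $\gamma_i=B_{i,c-i}$, the latter for $0\le2i<c$. The equations with $j-i>k+1$ are void, and those with $j-i=k+1$ read
\begin{equation}
a_i\beta_i=a_{i+k}\beta_{i-1}\qquad(1\le i\le d-k). \label{beta}
\end{equation}
They determine the $\beta_i$ from $\beta_0\ne0$. Sort the equations with $2\le j-i\le k$ by $s=i+j$. Since $w\ge3$, the three ranges
$$ s\le c+1,\qquad c+2\le s\le2d-c'-2,\qquad s\ge2d-c'-1 $$
are disjoint. The third is the reflection of the first. Equations in the first range involve only the $\beta_i$ and $\gamma_i$, and those in the second involve only the $\beta_i$.

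In the second range, $[i,i+k]$ says that $b_i=b_{i+k}$. Also, $[i,i+k-1]$ says that $a_i\beta_{i-1}=a_{i+k}\beta_i$, which by (\ref{beta}) means $a_i=a_{i+k}$. The other equations in this range are void. In this way we obtain all relations (\ref{S1}) with $l-m=2k$, except $b_0=b_k$ when $\alpha=0$, and its reflection when $\alpha'=0$.

In the first range, the equations with $s<c-1$ are void. Those with $s=c-1$ read
\begin{equation}
a_i\gamma_i=a_{c+1-i}\gamma_{i-1}\qquad(2\le 2i<c), \label{gamma}
\end{equation}
and determine the $\gamma_i$ from $\gamma_0$. With the exceptions listed below, those with $s=c$ and $s=c+1$ read
$$ (b_i-b_{c-i})\gamma_i=0\quad(0\le2i\le c-2),\qquad a_i\gamma_{i-1}=a_{c+1-i}\gamma_i\quad(2\le2i<c). $$
By (\ref{gamma}), they mean $b_i=b_{c-i}$ and $a_i=a_{c+1-i}$. These are the relations (\ref{S1}) with $l+m=2k$. For $\alpha=0$ they include $b_0=b_k$.

The exceptions are the equations that contain a $\beta_i$ which is not one of the $\gamma$'s.
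\begin{itemize}
\item If $\alpha=0$, then $\gamma_0=\beta_0$, and $k<d$ because $w\ge3$. The only exception is $[1,k]$, which reads $a_1\gamma_0=a_k\gamma_1+a_{k+1}\beta_1$. By (\ref{beta}) and (\ref{gamma}), it means $a_1^2=a_k^2+a_{k+1}^2$.
\item If $\alpha=1$, the exceptions are $[0,k-1]$ and $[0,k]$. They read $(b_0-b_{k-1})\gamma_0=a_k\beta_0$ and $(b_0-b_k)\beta_0=a_k\gamma_0$. They have a solution $\gamma_0\ne0$ exactly when $(b_0-b_{k-1})(b_0-b_k)=a_k^2$.
\item If $\alpha=2$, the only exception is $[0,k-1]$. It reads $a_{k-1}\gamma_0+a_k\beta_0=0$ and merely determines $\gamma_0\ne0$.
\end{itemize}
These are the conditions (\ref{S2}). All equations are now accounted for, so (\ref{S1}), (\ref{S2}) and the reflection of (\ref{S2}) are necessary and sufficient.

\step{Existence}
In case (S), the graph $G$ consists of two paths. The relations (\ref{S1}) are the edges left after deleting
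\begin{equation}
\text{the vertices } 1 \text{ and } N-1,\qquad\text{the edges }\{k-1,k+1\}\text{ and }\{N-k-1,N-k+1\}, \label{breaks}
\end{equation}
and also the ends $0$ and $N$ if they are not indices of $z$. The neighbors of $1$ are $2k\pm1$, the neighbor of $0$ is $2k$, and all of these lie in $[2,N-2]$, as do $k\pm1$. The same holds at the other end. So each of the four deletions (\ref{breaks}) raises the number of components by one, and deleting $0$ or $N$ does not change it. There are thus six components. On each, $z$ takes an arbitrary constant value, positive if the component consists of $a$'s. Then (\ref{S2}) has one positive solution $z_1$ if $\alpha=0$ and two real solutions if $\alpha=1$, and similarly for $z_{N-1}$.

Existence in cases (Q) and (H) is clear. In case (X), take all $a_i=1$, $b_1=b_3=1$, and the other $b_i=0$. In case (L), take all $a_i=1$ and $r_i=1$ if $t=0$. If $t=1$, take $a_1=\sqrt2$, the other $a_i=1$, and $r_i=-1$. Let the diagonal vanish, except that $b_0=b_d=1$ for the rung $\{0,d\}$, and $b_h=r_h$, $b_{h+1}=1$ for the rung $\{h,h+1\}$. \eop

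Case (S) contains some familiar quasiperiodic matrices. A word $v_1v_2\cdots$ has {\em period\/} $p$ if $v_i=v_{i+p}$ whenever both letters exist.

\begin{corol}
Let $p\ge3$ be odd, and let $q\ge2$ be coprime to $p$. Let $v_1\cdots v_{p+q-2}$ be a real palindrome with periods $p$ and $q$.
\begin{itemize}
\item[\rm(i)] If all $v_i>0$, the Jacobi matrix with zero diagonal and $a_i=v_i$ admits the path $\Gamma(p,p-2,p-2)$.
\item[\rm(ii)] If $(\tau-v_{p-1})(\tau-v_p)=1$, the Jacobi matrix with all $a_i=1$ and diagonal $\tau,v_1,\ldots,v_{p+q-2},\tau$ admits the path $\Gamma(p,p-1,p-1)$.
\end{itemize}
\end{corol}

\proof In both cases $k=p$ and $w=2q$, and the matrix is invariant under reflection. The period $p$ gives (\ref{S1}) for $l-m=2k$. The identity $v_i=v_{p+q-1-i}=v_{p-1-i}$, valid for $1\le i\le p-2$, gives it for $l+m=2k$. Condition (\ref{S2}) is void in (i) and is the hypothesis on $\tau$ in (ii). \eop

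The nonconstant words of this kind are central words from the theory of Sturmian sequences~\cite{dLM}. They include the prefixes of the Fibonacci word of lengths $3,6,11,19,\ldots$. For example, if $A$ has zero diagonal and codiagonal $x,y,x,x,y,x$, then the graph of $A^3-(2x^2+y^2)A$ is the path $(4,1,0,3,6,5,2)$.

Next we give an analogue of the bound in~\cite{BB}. Start from the matrix with all $a_i=1$ and all $b_i=0$. At the upper corner, either change nothing, or set $a_1=\sqrt2$, or set $b_0=\pm1$. Make an independent choice of the same kind at the lower corner. Call the results the sixteen {\em Chebyshev matrices\/}. They are the matrices diagonalized by the discrete cosine and sine transforms~\cite{PM}.

\begin{corol}
A Jacobi matrix admits at most $118$ nonstandard paths, unless it has the form $bI+aT$ with $T$ a Chebyshev matrix. The number of paths admitted by a Chebyshev matrix tends to infinity with its order.
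\end{corol}

\proof For suitable $\alpha,\alpha'$, a Chebyshev matrix satisfies (S) for every $k$ coprime to $N=2d+\alpha+\alpha'$ with $3\le k\le d$ and $N-2k\ge3$. There are at least $\varphi(N)/2-4$ such $k$, where $\varphi$ is Euler's function. This proves the second claim.

Cases (Q), (H), (L), (X) and their reflections account for at most $2+2+4+2=10$ paths. If $A$ admits more than $118=10+9\cdot12$ nonstandard paths, then for one of the nine pairs $(\alpha,\alpha')$ it satisfies (S) for a set $K$ of at least $13$ values of $k$. These values share the same $N$ and the same sequence $z$. Extend $z$ by $z_{-m}=z_m=z_{m+2N}$. For $l\in\pm K$, (\ref{S1}) implies that
\begin{equation}
z_{m-l}=z_{m+l}\quad\text{if}\quad m\pm l\not\equiv0,\pm1\ \text{ and }\ m\not\equiv\pm1\pmod N. \label{rule}
\end{equation}
The set $\pm K$ contains at least $26$ residues modulo $N$. Fix $k\in K$ and $\varepsilon\in\{1,N+1\}$, and consider the chain
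$$ \varepsilon+2k,\quad\varepsilon+2k+2l,\quad\varepsilon+2l,\quad\varepsilon-2k+2l,\quad\varepsilon-2k. $$
Rule (\ref{rule}), used with $l$ and with $k$, applies to all four steps provided that
$$ \varepsilon+jk+2l\not\equiv0,\pm1\quad(|j|\le2),\qquad\varepsilon\pm2k+l\not\equiv\pm1\pmod N. $$
These conditions exclude at most $5\cdot4+2\cdot2=24$ residues $l$. Hence $z_{\varepsilon+2k}=z_{\varepsilon-2k}$. The chain $\varepsilon+k$, $\varepsilon+k+2l$, $\varepsilon-k+2l$, $\varepsilon-k$ excludes at most $3\cdot4+2\cdot2=16$ residues, so also $z_{\varepsilon+k}=z_{\varepsilon-k}$.

These equalities bridge all four deletions (\ref{breaks}) for $k$. So, apart from $z_1$ and $z_{N-1}$, all $a_i$ equal some $a$ and all $b_i$ equal some $b$. Now (\ref{S2}) gives $a_1=\sqrt2\,a$ if $\alpha=0$, and $b_0=b\pm a$ if $\alpha=1$. The same holds at the other corner. \eop

No attempt has been made to optimize the constant $118$. The last corollary is a converse to the result of Holtz quoted in the introduction.

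\begin{corol}
Let $n\ge10$, and let $P$ be a nonstandard path. Every set of $n$ distinct real numbers is the spectrum of a Jacobi matrix admitting $P$ if and only if $P$ is the anti-bidiagonal path $(0,d,1,d-1,\ldots)$ or its reflection.
\end{corol}

\proof Sufficiency follows from~\cite[Corollary~3]{H} by adding a multiple of $I$. For necessity we must exclude (S), (L) and (Q).

In case (L), the matrix is determined by $x_1,\ldots,x_h$, $r_t$, its diagonal, and, if $D$ is odd, $a_{h+1}$. Indeed, (\ref{L1})--(\ref{L4}) then give the $y_i$ and $r_i$ in succession. If $D$ is even, the diagonal depends on three values. If $D$ is odd, it depends on at most four, one of which is fixed by (\ref{L5}) or (\ref{L6}). So there are at most $(D+9)/2\le(n+9)/2<n$ parameters. In case (S) there are six. In both cases the spectra form a semialgebraic set of dimension less than $n$.

In case (Q), replacing $b_d$ by $b_{d-2}$ is a rank-one change that makes the diagonal $2$-periodic. The new matrix is $sI+A_0+\tau\Sigma$, where $A_0$ has zero diagonal and $\Sigma={\rm diag}((-1)^i)$ anticommutes with $A_0$. Each pair $\pm\nu\neq0$ of eigenvalues of $A_0$ gives the eigenvalues $s\pm\sqrt{\nu^2+\tau^2}$, and for odd $n$ there is one more eigenvalue, $s+\tau$. So the eigenvalues $\mu_1>\cdots>\mu_n$ of the new matrix satisfy $\mu_j+\mu_{n+1-j}=2s$ for $j\le n/2$. By interlacing, the eigenvalues $\lambda_1>\cdots>\lambda_n$ of $A$ satisfy
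$$ \lambda_3-\lambda_4\le\mu_2-\mu_5=\mu_{n-4}-\mu_{n-1}\le\lambda_{n-5}-\lambda_n\le\lambda_5-\lambda_n. $$
This fails for $\lambda_j=2^{-j}$. \eop

\end{document}
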